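\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ce}{\mathcal{C}_{\varepsilon}}

\title{Matching eigenvalues to poles for a special type of rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns rational matrices
$T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m}$
with $n\times n$ complex coefficients and distinct $\alpha_i$. Each of the $(m+1)n$
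eigenvalues of the associated block matrix lies within the Bauer--Fike radius $\rho$ of one of
the points $0,\alpha_1,\dots,\alpha_m$. We ask by what factor $\rho$ must be enlarged so that the
eigenvalues can be shared out among these points, exactly $n$ to each. We prove that
(1) a factor $C\sqrt{\min\{\log(2n),\log\log(16m)\}}$ always suffices, (2) this order is best
possible for every $m$ and $n$, and (3) an absolute constant suffices when the coefficients are
unitary. The usual continuity argument gives the factor $2m+1$. The constants in our bounds
are absolute, but are not computed.
\end{abstract}

\section{Introduction}\label{sec-1}

A rational matrix $T(\lambda)$ is a matrix of complex rational functions. When it is square, its
eigenvalues are the points, other than poles, at which it is singular. Such eigenvalue problems
occur in vibration analysis and as approximations to other nonlinear eigenvalue problems (see
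\cite{BHJ1,SuBai} and their references). Basavaraju, Hadimani and Jayaraman \cite{BHJ1} study the class
\begin{equation}\label{eq-T}
T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m},
\end{equation}
where the $B_i$ are $n\times n$ matrices and the $\alpha_i$ are distinct. They write a linearization
of $T$ as a perturbation of $\diag(\alpha_1I,\dots,\alpha_mI,0)$ and apply the Bauer--Fike theorem.
This places the eigenvalues in $m+1$ discs of a common radius, centred at the poles and at the
origin. For unitary coefficients their radius is $(1+\sqrt{4m+1})/2$.

Each centre is an $n$-fold eigenvalue of the unperturbed matrix. It is therefore natural to ask
whether each centre keeps $n$ eigenvalues of its own nearby. When the discs overlap, the
Bauer--Fike theorem does not decide this, since an eigenvalue might travel along a whole chain of discs.

Further bounds for the largest modulus are given in \cite{BHJ2}, and products of moduli are
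estimated for matrix polynomials in \cite{AGS}. Theorems of Ger\v{s}gorin and Pellet type
\cite{BindelHood,IMY,Melman} count eigenvalues in regions separated from the rest of the inclusion
set. For a one-to-one matching without separation, the published tools known to us are the general
ones: the continuity argument \cite[Chapter VI]{Bhatia}, which multiplies the radius by $2m+1$;
Kahan's theorem \cite{Kahan}, which for real poles multiplies it by $\log_2((m+1)n)+2.038$; and
Frobenius norm estimates of Hoffman--Wielandt type \cite{Sun,XuZhang}.

The purpose of this paper is to find the true size of this factor. We show that over the class
\eqref{eq-T} its order is
\[
\sqrt{\min\{\log(2n),\ \log\log(16m)\}}
\]
(Theorem \ref{thm-main}). In particular it is unbounded, but only when $m$ and $n$ both grow. For the
unitary coefficients considered in \cite{BHJ1} it is bounded by an absolute constant
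(Theorem \ref{thm-unitary}).

\medskip
We write $M_n(\mathbb{C})$ for the $n\times n$ complex matrices, $\|\cdot\|$ for the spectral norm,
$\|\cdot\|_1$ for the trace norm and $s_j(\cdot)$ for singular values. The open disc with centre $z$
and radius $r$ is $D(z,r)$. The letters $C$ and $c$ denote positive absolute constants which may
change from one occurrence to the next. Integrals with no measure indicated are taken with respect to area.

\medskip
The paper is arranged as follows. Section \ref{sec-2.1} defines the matching distance.
Section \ref{sec-2.2} gives the bound in terms of $m$ and the bound for unitary coefficients.
Section \ref{sec-2.3} gives the bound in terms of $n$, and is the only part that relies on results
about singular integrals. Section \ref{sec-2.4} constructs the extremal examples. The bounds are
compared in Section \ref{sec-3}, and Section \ref{sec-4} contains some small examples.

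\section{Main results}\label{sec-2}

After fixing notation, we prove three upper bounds and then one lower bound.

\subsection{Rational matrices and the matching distance}\label{sec-2.1}

Let $T$ be as in \eqref{eq-T}, with $m\geq1$ and not all $B_i$ zero. We call
$\alpha_1,\dots,\alpha_m$ the poles, and put $\alpha_0=0$. As in \cite{BHJ1}, let
\[
C_T=\begin{bmatrix}
\alpha_1I&&&-I\\
&\ddots&&\vdots\\
&&\alpha_mI&-I\\
B_1&\cdots&B_m&B_0
\end{bmatrix},\qquad A=\diag(\alpha_1I,\dots,\alpha_mI,0).
\]
Taking a Schur complement gives
\begin{equation}\label{eq-det}
\det(\lambda I-C_T)=\det T(\lambda)\prod_{i=1}^m(\lambda-\alpha_i)^n .
\end{equation}
Thus $T$ and $C_T$ have the same eigenvalues away from the poles. If $B_1,\dots,B_m$ are
invertible, no pole is an eigenvalue of $C_T$. Put
\[
\beta=\sum_{i=1}^m\|B_i\|,\qquad
\rho(T)=\frac12\Big(\|B_0\|+\sqrt{\|B_0\|^2+4\beta}\Big),
\]
so that
\begin{equation}\label{eq-rho}
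\max\{\|B_0\|,\sqrt\beta\}\leq\rho(T)\leq\|B_0\|+\sqrt\beta .
\end{equation}
If an eigenvalue $\lambda$ is at distance $x>0$ from $\{\alpha_0,\dots,\alpha_m\}$, then
$x\leq|\lambda|\leq\|B_0\|+\beta/x$, and hence $x\leq\rho(T)$. We call $\rho(T)$ the
\emph{Bauer--Fike radius}. Indeed, when $B_1,\dots,B_m$ are nonzero, conjugation by
$\diag(\|B_1\|^{1/2}I,\dots,\|B_m\|^{1/2}I,I)$ turns $C_T$ into $A+E$, and $\|E\|\leq\rho(T)$ by
\cite[Fact 2.3]{BHJ1}. For unitary coefficients, $\rho(T)$ is the radius appearing in
\cite[Theorem 2.4]{BHJ1}.

Let $\lambda_j$ and $a_j$, $1\leq j\leq(m+1)n$, be the eigenvalues of $C_T$ and of $A$, repeated
according to algebraic multiplicity. Define
\[
d(T)=\min_{\pi}\max_j|\lambda_{\pi(j)}-a_j|,\qquad K(m,n)=\sup_T\frac{d(T)}{\rho(T)},
\]
where $\pi$ runs over permutations and $T$ over the class \eqref{eq-T} with the given $m$ and $n$.
So $d(T)$ is the least radius within which the eigenvalues can be shared out, $n$ to each of
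$\alpha_0,\dots,\alpha_m$. Both $d$ and $\rho$ are continuous in the data. Therefore $K(m,n)$ does not
change if the $B_i$ are required to be invertible, or the poles to have distinct moduli as in \cite{BHJ1}.

\subsection{Bounds on $d(T)$ using the logarithmic potential}\label{sec-2.2}

We show that if no matching within distance $r$ exists, then the number of poles must grow
geometrically as one moves away from a certain set. Hall's marriage theorem was combined with
estimates for a logarithmic potential by Sodin and Tsirelson \cite{SodinTsirelson}, in order to match
the zeros of a random entire function with a lattice.

Let $\mu$ and $\nu$ be the measures that give mass $1/n$ to each $\lambda_j$ and to each $a_j$,
respectively. By \eqref{eq-det},
\begin{equation}\label{eq-u}
u(z):=\frac1n\log\Big|\det\frac{T(z)}{z}\Big|=\int\log|z-\zeta|\,d(\mu-\nu)(\zeta),
\qquad \Delta u=2\pi(\mu-\nu).
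\end{equation}
Suppose that
\begin{equation}\label{eq-r}
r>0,\qquad r\geq32\|B_0\|,\qquad d(T)>r .
\end{equation}
By Hall's theorem there is a nonempty set $S\subseteq\{\alpha_0,\dots,\alpha_m\}$ such that, with
$\delta(z)=\dist(z,S)$,
\begin{equation}\label{eq-Hall}
\mu(\{z:\delta(z)\leq r\})<\nu(S).
\end{equation}
One of the intervals $[r/8,r/4]$ and $[3r/4,7r/8]$ is at distance at least $r/4$ from $\delta(0)$.
Call it $J=[a,a+r/8]$. Since $\delta$ is $1$-Lipschitz, $|z|\geq r/4$ whenever $\delta(z)\in J$. Define
\[
N(t)=\#\{1\leq i\leq m:0<\delta(\alpha_i)\leq t\},\qquad
\Sigma(t,w)=\sum_{i=1}^m\frac{\|B_i\|}{\max\{w,|\delta(\alpha_i)-t|\}} .
\]

\begin{lemma}\label{lem-growth}
Let $\theta=1/2000$. There is an absolute constant $c_0>0$ with the following property. Assume
\eqref{eq-r}. If $w>0$, $[t-w,t+w]\subseteq J$ and $\Sigma(t,w)\leq\theta r$, then
\[
N(t+w)>(1+c_0)\,N(t-w).
\]
In particular, $N(t+w)\geq1$.
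\end{lemma}

\begin{proof}
Let $P$ be the set of poles with $t-w<\delta(\alpha_i)\leq t+w$, so that
$k:=|P|=N(t+w)-N(t-w)$. We have to show that $N(t-w)<Ck$. Put $s=w/20$ and
$Z=\{z:|\delta(z)-t|<w/2\}$. If $z\in Z$ and $\alpha_i$ is a pole not in $P$, then
$|z-\alpha_i|\geq|\delta(\alpha_i)-t|/2\geq w/2$. Hence, on $Z\setminus P$,
\begin{equation}\label{eq-h}
\Big\|\frac{T(z)}z-I\Big\|\leq\frac18+8\theta+h(z)\leq\frac14+h(z),\qquad
h(z):=\frac4r\sum_{\alpha_i\in P}\frac{\|B_i\|}{|z-\alpha_i|}.
\end{equation}
The hypothesis gives $\frac4r\sum_{\alpha_i\in P}\|B_i\|\leq4\theta w=s/25$. Therefore
$h(z)\leq2/25$ when $\dist(z,P)\geq s/2$. The mean of $1/|z-\alpha|$ over a disc of radius $R$ is at
most $2/R$, so the mean of $h$ over any disc of radius at least $s$ is also at most $2/25<1/12$.

Fix a smooth probability density supported in $D(0,1)$ and rescale it to $D(0,s)$. Let $\phi$ and
$\chi$ be its convolutions with the indicator functions of $\{\delta\leq t\}$ and
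$\{\dist(\cdot,P)\leq2s\}$, respectively. (If $P$ is empty, $\chi=0$.) Both take values in $[0,1]$,
and their derivatives of order $j=1,2$ are bounded by $Cs^{-j}$. We have $\phi=1$ on
$\{\delta\leq t-s\}$ and $\phi=0$ on $\{\delta\geq t+s\}$. Also $\chi=1$ within distance $s$ of $P$,
and $\chi=0$ beyond distance $3s$. By \eqref{eq-Hall} and \eqref{eq-u},
\begin{equation}\label{eq-flux}
N(t-w)<\int\phi\,d(\nu-\mu)
=-\frac1{2\pi}\int(1-\chi)u\,\Delta\phi-\frac1{2\pi}\int\chi u\,\Delta\phi .
\end{equation}
We bound each of the last two integrals by $Ck$ in modulus.

\emph{Away from $P$.} On $\{z\in Z:\dist(z,P)>s/2\}$ the left side of \eqref{eq-h} is at most $1/2$.
There the power series of the logarithm defines an analytic function
$g=\frac1n\tr\log(T(z)/z)$, with $\operatorname{Re}g=u$ and $|g|\leq\log2$. The function $(1-\chi)g$
extends by zero to a smooth function on $Z$, and $\partial\phi$ has compact support in $Z$. Writing
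$\Delta=4\bar\partial\partial$ and integrating by parts, we get
\[
\int(1-\chi)g\,\Delta\phi=4\int g\,\bar\partial\chi\,\partial\phi .
\]
The last integrand is bounded by $Cs^{-2}$ and vanishes outside a set of area at most $9\pi s^2k$.
Taking real parts bounds the first integral in \eqref{eq-flux}.

\emph{Near $P$.} The function $\chi\Delta\phi$ vanishes outside
$U=\{y:|\delta(y)-t|\leq s,\ \dist(y,P)\leq3s\}$. Let $y\in U$. Then $D(y,4s)\subseteq Z$, and
$k_y:=|P\cap D(y,4s)|\geq1$. Put
\[
v(z)=\sum_{\alpha\in P\cap D(y,4s)}\log\frac{8s}{|z-\alpha|}.
\]
Since $0\notin Z$, the measure $\nu$ restricted to $D(y,4s)$ consists of a unit mass at each point of
$P$ in that disc. So $u-v$ is subharmonic there, and $v\geq0$ there. The mean of $v$ over $D(y,s)$ is
at most $(\log8+\frac12)k_y\leq3k_y$. By Markov's inequality, each of the sets $\{v>9k_y\}$ and
$\{h>1/4\}$ covers at most a third of $D(y,s)$. Choose $z_0\in D(y,s)$ outside both. Then
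$u(z_0)\geq-\log2$ by \eqref{eq-h}. Taking means over $D(z_0,2s)$, we obtain
\[
\operatorname{mean}u\geq\operatorname{mean}(u-v)\geq u(z_0)-v(z_0)\geq-\log2-9k_y .
\]
By \eqref{eq-h}, $u^+\leq\frac14+h$, whose mean is at most $1/3$. Since $|u|=2u^+-u$, the mean of $|u|$
is at most $11k_y$. As $D(y,s)\subseteq D(z_0,2s)$, it follows that
\[
\int_{D(y,s)}|u|\leq44\pi s^2k_y .
\]
Now let $y$ run through a maximal $s$-separated subset of $U$. The discs $D(y,s)$ cover $U$, and each
point of $P$ lies in at most $81$ of the discs $D(y,4s)$. Hence $\int_U|u|\leq Cs^2k$, which bounds the
second integral in \eqref{eq-flux}.
\end{proof}

Our first bound does not depend on the size of the coefficients.

\begin{theorem}\label{thm-m}
Let $T$ be as in \eqref{eq-T}. Then $d(T)\leq C\big(\|B_0\|+\sqrt{\beta\log\log(16m)}\big)$.
\end{theorem}

\begin{proof}
Let $p$ be the least integer with $(1+c_0)^{p-1}>m$. Then $\log(2p)\leq C\log\log(16m)$. Let
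$r=32\|B_0\|+C_1\sqrt{\beta\log(2p)}$, with $C_1$ a large absolute constant, and suppose that $d(T)>r$.
Divide $J$ into $2p$ intervals $[t_j-w,t_j+w]$, where $w=r/(32p)$. For every real $x$, comparison with
a harmonic sum gives
\[
\sum_{j=1}^{2p}\frac1{\max\{w,|x-t_j|\}}\leq\frac{C\log(2p)}{w}.
\]
So the average of the $2p$ numbers $\Sigma(t_j,w)$ is at most $C\beta\log(2p)/r$. This is at most
$\theta r/2$ if $C_1$ is large enough. Then Lemma \ref{lem-growth} applies to at least $p$ of the
intervals. The function $N$ is nondecreasing. It is at least $1$ after the first of these intervals, and
is multiplied by at least $1+c_0$ across each of the others. Thus $m\geq(1+c_0)^{p-1}$, a contradiction.
\end{proof}

For unitary coefficients, a region with few poles also carries a small share of $\beta$. The lemma
can then be applied repeatedly on shorter and shorter intervals, and the logarithm disappears.

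\begin{theorem}\label{thm-unitary}
Let $T$ be as in \eqref{eq-T}, with $\|B_i\|\leq b$ for $1\leq i\leq m$. Then
$d(T)\leq C\big(\|B_0\|+\sqrt{mb}\big)$. In particular, if $B_0,\dots,B_m$ are unitary, then
\[
d(T)\leq C\,\frac{1+\sqrt{4m+1}}2=C\rho(T).
\]
\end{theorem}

\begin{proof}
Fix the least integer $p$ with $(1+c_0)^p\geq4$; it is an absolute constant. Let
$r=32\|B_0\|+\sqrt{(8+256p)mb/\theta}$, and suppose that $d(T)>r$. Put
$\tau_\ell=a+2^{-\ell}r/8$ for $\ell\geq0$. We prove by induction on $\ell$ that
\begin{equation}\label{eq-ind}
N(\tau_\ell)>4N(\tau_{\ell+1})\qquad(\ell\geq0).
\end{equation}
This is a contradiction, because a sequence of nonnegative integers cannot decrease strictly forever.

Assume \eqref{eq-ind} for all indices less than $\ell$. Then $N(\tau_j)\leq4^{-j}m$ for
$0\leq j\leq\ell$. Divide $[\tau_{\ell+1},\tau_\ell]$ into $p$ intervals of length $2w$, where
$w=2^{-\ell}r/(32p)$, and let $t$ be the centre of one of them. Since $t\geq r/8$, the poles in $S$
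contribute at most $8mb/r$ to $\Sigma(t,w)$.

Label each pole $\alpha_i\notin S$ with the least $j\in\{0,\dots,\ell\}$ such that
$\delta(\alpha_i)>\tau_j$, or with $\ell$ if there is no such $j$. A pole with label $j\geq1$ has
$\delta(\alpha_i)\leq\tau_{j-1}$. So for every $j$ at most $4^{1-j}m$ poles have label $j$. Each of them satisfies
\[
\max\{w,|\delta(\alpha_i)-t|\}\geq\frac{2^{-j}r}{32p}.
\]
For $j=\ell$ this is the definition of $w$. For $j<\ell$ it follows from
$\delta(\alpha_i)-t\geq\tau_j-\tau_{j+1}=2^{-j}r/16$. Therefore
\[
\Sigma(t,w)\leq\frac{8mb}r+\sum_{j=0}^{\ell}4^{1-j}mb\,\frac{32p\,2^j}{r}
\leq\frac{(8+256p)mb}{r}\leq\theta r .
\]
Applying Lemma \ref{lem-growth} to all $p$ intervals gives \eqref{eq-ind}.
\end{proof}

\subsection{Bounds on $d(T)$ using the Cauchy transform}\label{sec-2.3}

We next obtain a bound that does not depend on the number of poles. For a finite positive measure
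$\sigma$ and $\varepsilon>0$, let
\[
\Ce f(z)=\int k_\varepsilon(z-\zeta)f(\zeta)\,d\sigma(\zeta),\qquad
k_\varepsilon(z)=\frac{\bar z}{\max\{|z|,\varepsilon\}^2}.
\]
The kernel is odd and equals $1/z$ for $|z|\geq\varepsilon$. It is Lipschitz, with
$|k_\varepsilon(z)|\leq1/|z|$ and $|\nabla k_\varepsilon(z)|\leq C/|z|^2$. On matrix-valued functions
$\Ce$ acts entrywise. We use two known results, stated below in the form needed.

\begin{theorem}[Tolsa \cite{Tolsa99,Tolsa03}]\label{thm-Tolsa}
Let $\Gamma\subset\mathbb{C}$ be compact and connected. There is a positive measure $\sigma$ on $\Gamma$
such that $\sigma(\Gamma)\geq c\diam\Gamma$, $\sigma(D(z,t))\leq t$ for all $z\in\mathbb{C}$ and $t>0$, and
$\Ce$ has norm at most $C$ on $L^2(\sigma)$ for every $\varepsilon>0$.
\end{theorem}

This is Tolsa's description of analytic capacity by such measures, together with the classical fact
that the analytic capacity of $\Gamma$ is at least $\frac14\diam\Gamma$. It is usually stated for the
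sharply truncated kernel. The two truncations differ by an operator of norm at most $1$, by Schur's test.

\begin{theorem}[Cadilhac, Conde-Alonso and Parcet \cite{CCP}]\label{thm-CCP}
Let $\sigma$ be as in Theorem \ref{thm-Tolsa}. For every $n$, every $\sigma$-integrable
$W:\Gamma\to M_n(\mathbb{C})$ and all $\varepsilon,t>0$,
\[
\int\#\{j:s_j(\Ce W(z))>t\}\,d\sigma(z)\leq\frac Ct\int\|W\|_1\,d\sigma .
\]
\end{theorem}

This is their weak type $(1,1)$ inequality for $L^2$-bounded Calder\'on--Zygmund operators on
matrix-valued functions over nondoubling measures of polynomial growth, applied to $k_\varepsilon$.
Its constant does not depend on $n$.

For $n=1$ the next lemma is a direct consequence of Theorem \ref{thm-Tolsa} and
\cite[Theorem 1.1]{Tolsa01}. See \cite{AndersonEiderman} for related estimates on level sets of
scalar Cauchy transforms of point masses.

\begin{lemma}\label{lem-continuum}
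Let $H(z)=\sum_{i=1}^mB_i/(z-\alpha_i)$. Let $\Gamma$ be compact and connected, and suppose that
$\|H(z)\|\geq\tau$ at every point of $\Gamma$ other than the poles. Then
$\tau\diam\Gamma\leq C\beta\log(2n)$.
\end{lemma}

\begin{proof}
We may assume that $\tau>0$ and $\diam\Gamma>0$, and we discard the terms with $B_i=0$. Take $\sigma$ from
Theorem \ref{thm-Tolsa}. It has no atoms.

\emph{Step 1.} We claim that every bounded measurable $g:\Gamma\to M_n(\mathbb{C})$ satisfies
\begin{equation}\label{eq-logn}
\int\|\Ce g\|\,d\sigma\leq C\log(2n)\,\sigma(\Gamma)\sup\|g\| .
\end{equation}
Choose a measurable $W$ whose values have rank one and norm one, with $\tr(W\,\Ce g)=\|\Ce g\|$.
Since the kernel is odd, the left side of \eqref{eq-logn} equals $-\int\tr((\Ce W)g)\,d\sigma$. This is at most
\[
\sup\|g\|\int\|\Ce W\|_1\,d\sigma
=\sup\|g\|\int_0^\infty\Big(\int\#\{j:s_j(\Ce W)>t\}\,d\sigma\Big)dt .
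\]
The inner integral is at most $\sigma(\Gamma)\min\{n,C/t,C/t^2\}$. Here the second bound is
Theorem \ref{thm-CCP}, and the third follows from the $L^2$ bound applied to each entry of $W$.
Integrating in $t$ gives \eqref{eq-logn}.

\emph{Step 2.} We replace the point masses by a bounded density, following the Calder\'on--Zygmund
decomposition of \cite{Tolsa01}. Let $\omega$ be the measure with mass $\|B_i\|$ at $\alpha_i$, and let
$\kappa=2\beta/\sigma(\Gamma)$. The inequality
\[
\omega(D(\alpha_i,t))>\kappa\,\sigma(D(\alpha_i,3t))
\]
holds for small $t$ and fails for large $t$. Let $r_i$ be the largest integer power of $3$ for which it
holds. Some disjoint subfamily of the discs $D(\alpha_i,r_i)$ has triples covering all of them. So their
union has $\sigma$-measure at most $\beta/\kappa$, and its complement $V$ in $\Gamma$ has
$\sigma(V)\geq\sigma(\Gamma)/2$.

Let $R_i$ be the least $R\in\{9r_i,9^2r_i,\dots\}$ with
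$\sigma(D(\alpha_i,9R))\leq81\,\sigma(D(\alpha_i,R))$, and put $D_i=D(\alpha_i,R_i)$. By the choice of $r_i$,
\begin{equation}\label{eq-doubling}
0<\|B_i\|\leq\omega(D(\alpha_i,3R_i))\leq81\kappa\,\sigma(D_i).
\end{equation}
Number the poles so that $R_1\leq R_2\leq\cdots$, and define recursively
\[
E_i=\Big\{z\in D_i:\sum_{j<i}\|B_j\|\psi_j(z)\leq162\kappa\Big\},\qquad
\psi_i=\frac{\mathbf{1}_{E_i}}{\sigma(E_i)} .
\]
If $j<i$ and $D_j$ meets $D_i$, then $\alpha_j\in D(\alpha_i,3R_i)$. Hence \eqref{eq-doubling} and Markov's
inequality give $\sigma(E_i)\geq\sigma(D_i)/2$, and then $\|B_i\|\psi_i\leq162\kappa$. Looking at the last
$E_i$ that contains a given point, we see that $\sum_i\|B_i\|\psi_i\leq324\kappa$.

\emph{Step 3.} Fix $\varepsilon<R_1$. We check that
\begin{equation}\label{eq-sweep}
\int_V\Big|\frac1{z-\alpha_i}-\Ce\psi_i(z)\Big|\,d\sigma(z)\leq C\qquad\text{for each }i.
\end{equation}
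Outside $D(\alpha_i,2R_i)$ the integrand is at most $2R_i/|z-\alpha_i|^2$. Its integral there is at most
$C$, by the growth bound on $\sigma$. Inside that disc we treat the two terms separately. The
Cauchy--Schwarz inequality and the $L^2$ bound give
\[
\int_{D(\alpha_i,2R_i)}|\Ce\psi_i|\,d\sigma
\leq C\Big(\frac{\sigma(D(\alpha_i,2R_i))}{\sigma(E_i)}\Big)^{1/2}\leq C .
\]
By the minimality of $R_i$, we have $\sigma(D(\alpha_i,9^{-k}R_i))\leq81^{-k}R_i$ whenever $k\geq0$ and
$9^{-k}R_i\geq9r_i$. Summing over annuli,
\[
\int_{r_i\leq|z-\alpha_i|<2R_i}\frac{d\sigma(z)}{|z-\alpha_i|}\leq2+\sum_{k\geq0}9^{1-k}\leq C .
\]
This proves \eqref{eq-sweep}.

Finally put $g=\sum_iB_i\psi_i$, so that $\|g\|\leq648\beta/\sigma(\Gamma)$. By \eqref{eq-sweep} and \eqref{eq-logn},
\[
\frac{\tau\sigma(\Gamma)}2\leq\int_V\|H\|\,d\sigma\leq C\beta+\int\|\Ce g\|\,d\sigma\leq C\beta\log(2n).
\]
Since $\sigma(\Gamma)\geq c\diam\Gamma$, the lemma follows.
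\end{proof}

\begin{theorem}\label{thm-n}
Let $T$ be as in \eqref{eq-T}. Then $d(T)\leq C\big(\|B_0\|+\sqrt{\beta\log(2n)}\big)$.
\end{theorem}

\begin{proof}
For $0\leq t\leq1$, let $T_t$ have the coefficients $tB_0,\dots,tB_m$. The eigenvalues of $C_{T_t}$ can be
listed as continuous functions $\lambda_j(t)$ \cite[Section VI.1]{Bhatia}. As $C_{T_0}$ is triangular, we may
take $\lambda_j(0)=a_j$. It suffices to bound $r=|\lambda_j(1)-\lambda_j(0)|$ for each $j$, and we may assume
that $r>8\|B_0\|$.

One end of the path $\lambda_j(t)$ has modulus at least $r/2$. Follow the path from that end until it
first reaches distance $r/4$ from it, and let $\Gamma$ be the set traced out. Then $\diam\Gamma\geq r/4$.
At each $z\in\Gamma$ that is not a pole, some $T_t(z)$ is singular, so
\[
r/4\leq|z|\leq\|B_0\|+\|H(z)\|\leq r/8+\|H(z)\| .
\]
Lemma \ref{lem-continuum} now gives $r^2/32\leq C\beta\log(2n)$.
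\end{proof}

\subsection{A lower bound on $K(m,n)$ using cyclic rational matrices}\label{sec-2.4}

We construct a rational matrix with small $\rho(T)$ that has many poles near $0$ and nearly all of its
eigenvalues at $1$. The first ingredient is a diagonal matrix whose determinant is extremely small near
$[0,1]$. The second is a scalar function with the desired zeros and poles. Throughout this subsection, $q$ is an
integer larger than a suitable absolute constant, and
\[
\Omega=\{z:\dist(z,[0,1])<q^{-3}/2\}.
\]

\begin{lemma}\label{lem-diag}
There are a set $Y\subset D(0,2)\setminus\Omega$ with $|Y|\leq3q^3$ and rational functions $f_1,\dots,f_q$,
whose finite poles are simple and lie in $Y$, such that $f_k(z)-z\to0$ as $z\to\infty$,
\[
\sum_{y\in Y}\max_k|\Res_yf_k|\leq\frac C{\log q},\qquad\text{and}\qquad
|f_1\cdots f_q|\leq C^q4^{-q^2}\ \text{ on }\Omega .
\]
\end{lemma}

\begin{proof}
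For $1\leq k\leq q$ let $x_k=(k-\frac12)/q$ and $y_k=x_k+4\ii/q$, and put
\[
h_k(z)=\sum_{j=1}^q\frac{x_k-y_j}{|x_k-y_j|}\cdot\frac1{z-y_j},\qquad
g_k(z)=z-x_k\frac{h_k(z)}{h_k(x_k)} .
\]
We have $h_k(x_k)=q\sum_j((k-j)^2+16)^{-1/2}\geq cq\log q$. In the strip $|\operatorname{Im}z|\leq2/q$,
termwise estimates give $|h_k|\leq Cq\log q$ and $|h_k'|\leq Cq^2$. It follows that $|g_k|\leq C$ on $\Omega$,
and that each residue of $g_k$ has modulus at most $C/(q\log q)$. Since $g_k(x_k)=0$, it also follows that
$|g_k|\leq C/\log q$ on the circle $|z-x_k|=2/q$. Now let $L=2q^2$ and
\[
w_k=\frac q2(z-x_k),\qquad f_k=g_k\,\frac{w_k^L}{1+w_k^L}.
\]
Then $f_k(z)-z\to0$ at infinity. Let $Y$ consist of $y_1,\dots,y_q$ and the zeros of all the polynomials
$1+w_k^L$. Then $Y\subset D(0,2)$ and $|Y|\leq q+qL\leq3q^3$.

At $y_j$ we have $|w_k|\geq2$, so $|\Res_{y_j}f_k|\leq C/(q\log q)$. The other poles of $f_k$ are among the
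$L$ zeros of $1+w_k^L$. These lie on the circle $|z-x_k|=2/q$, and the residue at each has modulus
$2|g_k|/(qL)\leq C/(qL\log q)$. Summing proves the first estimate.

On $\Omega$ we have $|\operatorname{Im}w_k|\leq1/(2L)$. If $|w_k|\geq1/2$, the angle between $w_k$ and the real
axis is therefore at most $\pi/(2L)$. As $L$ is even, $\operatorname{Re}w_k^L\geq0$, and so
$|w_k^L/(1+w_k^L)|\leq1$. If $|w_k|\leq1/2$, this quotient is at most $2^{1-L}$. In particular $Y$ does not
meet $\Omega$. At each point of $\Omega$ the second case occurs for some $k$, and the second estimate follows.
\end{proof}

The next proof is an explicit version of the pole-pushing argument from Runge's theorem.

\begin{lemma}\label{lem-psi}
Let $Y$ be as in Lemma \ref{lem-diag}. There is a finite set $X\subset\Omega\setminus\{1\}$ such that
$\Psi(z)=\prod_{x\in X}\frac{z-1}{z-x}$ has the following properties.
\begin{enumerate}
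\item[(a)] $\Psi-1$ vanishes to order at least $q$ at each point of $Y$, and to order greater than $2q$ at infinity.
\item[(b)] $\sum_{x\in X}|\Res_x\Psi|\leq Cq^{12}$.
\item[(c)] $|X|+|Y|\leq\exp(q^5)$, and more than $|Y|+1$ points of $X$ lie in $D(0,1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=q^4$, $\eta=1/R$, $p=R^2$ and $M=q^5$. Define
\[
Q(z)=\prod_{y\in Y}(z-y)^q,\qquad
W(z)=\prod_{j=1}^{R}\bigg(1-\Big(\frac{\eta}{j\eta-z}\Big)^p\bigg)^{p^{j-1}},\qquad
G(z)=Q(z)\Big(\frac{-4\eta W(z)}z\Big)^M .
\]
The $j$th factor of $W$ has a pole of order $p^j$ at $j\eta$ and a zero of order $p^{j-1}$ at $(j-1)\eta$.
So the first factor cancels the pole of $1/z$, and each later factor cancels the pole of its predecessor.
Hence $W(z)/z$ is analytic except at $z=1$. Since $W(\infty)=1$ and $\deg Q\leq3q^4$, the function $G$
vanishes at infinity to order $M-\deg Q>2q$. It vanishes to order at least $q$ on $Y$. Its only pole is at $1$,
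of some order $\ell$ with $1\leq\ell\leq Mp^R$.

Where $\dist(z,[0,1])\geq2\eta$, adding the principal logarithms of the factors gives an analytic logarithm of
$W$ with
\begin{equation}\label{eq-W}
|\log W(z)|\leq p^R2^{1-p}=R^{2R}\,2^{1-R^2}\leq1/20 .
\end{equation}
If $z\notin\Omega$, then $|z|\geq q^{-3}/2$ and \eqref{eq-W} applies. Thus
\[
|G(z)|\leq(|z|+2)^{M}(5\eta/|z|)^M\leq(5\eta+20/q)^M<1 .
\]
So the lemniscate $\Lambda=\{z:|G(z)|=1\}$ lies in $\Omega$.

We estimate the length of $\Lambda$. Although $G$ has very large degree, the number $k$ of its distinct finite
zeros and poles is at most $|Y|+Rp+1\leq Cq^{12}$. Along any straight line, the derivative of $\log|G|$ is a
real rational function with at most $2k$ zeros. (It is not identically zero, since $G(\infty)=0$.) By Rolle's
theorem the line meets $\Lambda$ in at most $3k+1$ points. Apply this to horizontal and vertical lines. As
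$\Lambda$ is a finite union of smooth arcs inside a square of side $2$,
\[
\int_{|\xi|=1}\ \sum_{G(x)=\xi}\frac1{|G'(x)|}\,|d\xi|=\operatorname{length}\Lambda
\leq\int_\Lambda|d\operatorname{Re}z|+\int_\Lambda|d\operatorname{Im}z|\leq4(3k+1).
\]
We can therefore choose $\xi$ with $|\xi|=1$, not a critical value of $G$, for which the sum on the left is at most
$Cq^{12}$. Let $X=G^{-1}(\xi)$. It consists of $\ell$ points of $\Omega\setminus\{1\}$. Comparing zeros, poles and
values at infinity, we find
\[
\Psi=\frac{\xi}{\xi-G},\qquad \Psi-1=\frac G{\xi-G},\qquad |\Res_x\Psi|=\frac1{|G'(x)|}\quad(x\in X).
\]
This proves (a) and (b). Also $|X|+|Y|\leq q^5\exp(8q^4\log q)+3q^3\leq\exp(q^5)$.

It remains to count the points of $X$ near $0$. Put $z=-4\eta e^{-\zeta}$ with $|\zeta|\leq1/2$. This map is
injective, and $\operatorname{Re}z<0$ and $2\eta<|z|<7\eta$. In particular \eqref{eq-W} applies. On $D(0,7\eta)$
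we have $\eta\leq|z-y|\leq3$ for all $y\in Y$. So each $z-y$ has an analytic logarithm of modulus at most $C\log q$
there, and $Q$ has one of modulus at most $Cq^4\log q\leq M/20$. Consequently
\[
G(z)=\exp\big(M(\zeta+e(\zeta))\big),\qquad e\text{ analytic},\quad|e|\leq1/10 .
\]
By Rouch\'e's theorem, the equation $\zeta+e(\zeta)=\ii t$ has a solution in $|\zeta|<1/2$ for every
$t\in[-\frac14,\frac14]$. At least $M/(4\pi)-1$ such $t$ satisfy $\exp(\ii Mt)=\xi$, and they give distinct points of
$X$ in $D(0,7\eta)$. Since $M/(4\pi)-1>3q^3+1$, this proves (c).
\end{proof}

\begin{theorem}\label{thm-lower}
There is an absolute constant $q_0$ such that, for all integers $q\geq q_0$, $n\geq q$ and $m\geq\exp(q^5)$, some $T$
of the form \eqref{eq-T} satisfies
\[
d(T)\geq\frac12\qquad\text{and}\qquad\rho(T)\leq\frac C{\sqrt{\log q}} .
\]
\end{theorem}

\begin{proof}
Take $f_1,\dots,f_q$, $Y$, $X$ and $\Psi$ from the two lemmas. Suppose first that $q\leq n\leq2q$ and $m=|X|+|Y|$.
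Put $f_k(z)=z$ for $q<k\leq n$, and let $F=f_1\cdots f_n$ and $\epsilon=2^{-q/2}$. By Lemma \ref{lem-diag},
\begin{equation}\label{eq-F}
|F|\leq(2C)^q4^{-q^2}\leq2^{-q^2}\leq\epsilon^n\quad\text{on }\Omega .
\end{equation}
Define
\[
T=\begin{bmatrix}
f_1&e_1&&\\
&f_2&\ddots&\\
&&\ddots&e_{n-1}\\
e_n&&&f_n
\end{bmatrix},\qquad
\begin{aligned}
e_k&=\epsilon\big(\Psi-\exp(2\pi\ii k/n)\big)\quad(1\leq k<n),\\
e_n&=(-\epsilon)^{1-n}F\,(\Psi-1).
\end{aligned}
\]
The poles of $F$ in $Y$ have order at most $q$, and $F$ grows like $z^n$. By Lemma \ref{lem-psi}(a), $e_n$ is
analytic at the points of $Y$ and vanishes at infinity. Hence $T(z)-zI$ is bounded at infinity and has only simple
poles, all in $X\cup Y$. So $T$ has the form \eqref{eq-T}, with $\|B_0\|\leq2\epsilon$.

The residue of $T$ at $y\in Y$ is diagonal, of norm $\max_k|\Res_yf_k|$. The residue at $x\in X$ is a weighted cyclic
shift, whose norm is at most $\epsilon|\Res_x\Psi|$ by \eqref{eq-F}. Therefore
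\[
\beta\leq\frac C{\log q}+Cq^{12}\epsilon\leq\frac C{\log q},
\]
and $\rho(T)\leq C/\sqrt{\log q}$ by \eqref{eq-rho}. On the other hand,
\[
\det T=F+(-1)^{n-1}e_1\cdots e_n=F+F(\Psi^n-1)=F\Psi^n .
\]
By \eqref{eq-det}, the characteristic polynomial of $C_T$ is
\[
(z-1)^{n|X|}\cdot F(z)\prod_{y\in Y}(z-y)^n ,
\]
where $F(z)\prod_{y\in Y}(z-y)^n$ is a polynomial of degree $n(|Y|+1)$. So at most $n(|Y|+1)$ eigenvalues of $C_T$
lie in $D(0,1)$. By Lemma \ref{lem-psi}(c), more than $n(|Y|+1)$ eigenvalues of $A$ lie in $D(0,1/2)$. Every matching
pairs one of them with a point outside $D(0,1)$. Thus $d(T)\geq1/2$.

If $n>2q$, write $n$ as a sum of integers from $[q,2q]$ and take the direct sum of the corresponding matrices. The
sets $X$ and $Y$, and the bound for each coefficient, are the same for all summands. So the estimate for $\rho$ and the
counting argument are unchanged. If $m>|X|+|Y|$, add points $\alpha_i$ outside $D(0,2)$ with $B_i=0$. This changes
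neither $\rho$ nor the eigenvalues in $D(0,1)$.
\end{proof}

\section{Comparison of bounds}\label{sec-3}

Theorem \ref{thm-m} has the better order when $n$ is large compared with $\log m$, and Theorem \ref{thm-n} has the
better order in the opposite case. The smaller of the two is always of the correct order.

\begin{theorem}\label{thm-main}
There are absolute constants $c,C>0$ such that, for all $m,n\geq1$,
\[
c\sqrt{\min\{\log(2n),\log\log(16m)\}}\leq K(m,n)\leq C\sqrt{\min\{\log(2n),\log\log(16m)\}} .
\]
\end{theorem}

\begin{proof}
The minimum is at least $\log2$, so the upper bound follows from Theorems \ref{thm-m} and \ref{thm-n} and
\eqref{eq-rho}. For the lower bound, let $q=\min\{n,\lfloor(\log m)^{1/5}\rfloor\}$. The minimum in the statement is at
most $C\log(q+2)$. If $q\geq q_0$, Theorem \ref{thm-lower} gives $K(m,n)\geq c\sqrt{\log q}$. If $q<q_0$, it is enough to
note that $K(m,n)\geq1$. To see this, take $B_0=I$, $B_1=\dots=B_m=0$ and all $|\alpha_i|>2$. Then $d(T)=\rho(T)=1$.
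\end{proof}

\begin{remark}\label{rem}\hfill
\begin{enumerate}
\item A matching bounds every modulus from both sides. Order the eigenvalues of $C_T$ and the points
$\alpha_0,\dots,\alpha_m$ by increasing modulus. Since the increasing order gives an optimal matching of two real lists,
\[
\big||\lambda_j|-|\alpha_i|\big|\leq d(T)\qquad\text{whenever }in<j\leq(i+1)n .
\]
For unitary coefficients, \cite[Theorem 2.4]{BHJ1} says that the largest modulus is at most
$|\alpha_m|+(1+\sqrt{4m+1})/2$. Theorem \ref{thm-unitary} gives upper and lower estimates, with an error of the same
order, for all $(m+1)n$ moduli.

\item The paths in the proof of Theorem \ref{thm-n} stay in a union of $m+1$ discs of radius $\rho(T)$. This gives the
classical estimate $d(T)\leq(2m+1)\rho(T)$. For real poles, Kahan's theorem \cite{Kahan}, applied to the matrix $A+E$ of
Section \ref{sec-2.1}, gives $d(T)\leq(\log_2((m+1)n)+2.038)\rho(T)$. Theorem \ref{thm-main} improves the order of both,
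for arbitrary complex poles. Our proofs produce large constants, however, so the explicit bounds remain preferable for
small problems.

\item The growth of $K(m,n)$ requires noncommuting coefficients. If the $B_i$ commute, they are simultaneously unitarily
triangularizable. Then $\det T$ is a product of $n$ scalar functions of the form \eqref{eq-T}, each with Bauer--Fike
radius at most $\rho(T)$. Applying Theorem \ref{thm-n} to each factor gives $d(T)\leq C\rho(T)$.
\end{enumerate}
\end{remark}

\section{Numerical results}\label{sec-4}

The matrices of Theorem \ref{thm-lower} are far too large to display. The following small examples can be computed
exactly, and show that $d(T)$ may lie on either side of $\rho(T)$.

\begin{example}
Let
\[
T(\lambda)=-I+I\lambda+\frac{I}{\lambda-3}=\frac{(\lambda-2)^2}{\lambda-3}\,I .
\]
The coefficients are unitary and $\rho(T)=(1+\sqrt5)/2\approx1.62$. All eigenvalues equal $2$, so the disc centred at the
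origin contains none of them, and $d(T)=2$. Thus the constant in the unitary bound $d(T)\leq C\rho(T)$ cannot be taken to be $1$.
\end{example}

\begin{example}
In \cite[Example 4.2]{BHJ1} one has $m=1$, $\alpha_1=2$, $B_0=\diag(1,1,2)$ and $B_1=\diag(0,0,-1)$. The eigenvalues of
$C_T$ are $1,1,1,2,2,3$, and those of $A$ are $0,0,0,2,2,2$. Here $d(T)=1$, while $\rho(T)=1+\sqrt2\approx2.41$.
\end{example}

\begin{example}
Let $B_0=I$ and $B_1=\dots=B_m=-I$, and let all the poles tend to $0$. The characteristic polynomial of $C_T$ tends to
$\lambda^{(m-1)n}(\lambda^2-\lambda-m)^n$. Hence $d(T)$ tends to $(1+\sqrt{4m+1})/2=\rho(T)$. So the order $\sqrt m$ for
unitary coefficients in Theorem \ref{thm-unitary} is best possible for every $m$ and $n$.
\end{example}

\end{document}
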